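# Attractive in Real Time: Global Convergence in Trade Models with Capital Accumulation, Balanced Trade and Moderate Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a continuous-time world economy in which any number of countries accumulate capital optimally. Trade is balanced at every date, and each country uses one final good for both consumption and investment. Production takes place in a connected, competitive, constant-returns network with elasticities of substitution of at least one and factor shares bounded away from zero. The leading example is the multi-sector Eaton–Kortum model with input–output linkages and iceberg trade costs. We prove that the steady state is unique. Suppose further that each country's constant relative risk aversion satisfies $\gamma\le1$, or $\alpha\gamma\le1$ if the country has a constant capital share $\alpha$. Then an equilibrium path starts from every vector of positive capital stocks, and every equilibrium path converges to the steady state. Near the steady state the path is unique. Discount and depreciation rates are arbitrary positive numbers and may differ across countries. The constant $1$ cannot be raised in either bound: beyond it, a one-sector gravity model can have periodic equilibria.

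*JEL codes:* C62, D50, F11, F43, O41

*Keywords:* Global stability, turnpike theorem, quantitative trade, capital accumulation, production networks

> *[...] the problem of stability of equilibrium is intimately tied up with the problem of deriving fruitful theorems in comparative statics.* (Samuelson, 1947, ch. IX)

## 1 Introduction

How much richer will a country eventually be if its trade costs fall? How long does the world economy need to recover when a disaster destroys capital in one place? Economists answer such questions with trade models in which households save and look ahead. They compute the new steady state, require the economy to arrive there, and solve for the transition. The second step is an assumption. Each country's return to saving depends on everyone else's capital through the terms of trade, and growth models with many capital stocks can cycle forever. If that happened here, the computed long-run effect would describe a state that the economy never approaches.

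Bifulco, Glück, Krebs and Kukharskyy (2022) prove uniqueness and attractivity for two special cases of a static trade model, where attractivity refers to a fixed point iteration. One of these cases, a single sector with country-specific labor shares, is also the steady state of a growth model. In a steady state the rental rate is proportional to the price index, so capital is priced like an intermediate input. This raises the question whether the equilibrium also attracts the economy itself. We answer it for their general framework, with many sectors and input–output linkages.

Our main result is a global turnpike theorem. It concerns economies with balanced trade, one final good per country, and a connected production network that uses both factors and has elasticities of substitution of at least one. Each country must have relative risk aversion $\gamma\le1$, or a constant capital share $\alpha$ with $\alpha\gamma\le1$. For $\alpha=1/3$ this allows every $\gamma\le3$. We show that equilibrium paths exist from all initial conditions and that all of them converge to the unique steady state. Households need not be patient, and trade costs need not be symmetric. When all capital shares are constant and $1\le\gamma\le1/\alpha$, we also obtain a speed of convergence that does not depend on the network. A second theorem shows that the constant $1$ in the bounds on $\gamma$ and $\alpha\gamma$ is best possible.

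The proof has four parts: (i) a static inequality, by which real factor incomes are never further from the steady state than factor endowments are; (ii) an identity for a single country, valid whatever prices it faces, which combines with (i) to give a Lyapunov function for the world economy; (iii) growth estimates derived from the transversality condition, which are needed because this function is not bounded below a priori; and (iv) a degree argument on the stable manifold, which gives existence.

**Related literature.** For static gravity models, uniqueness and the convergence of iterations are studied by Alvarez and Lucas (2007), Allen, Arkolakis and Takahashi (2020), Allen, Arkolakis and Li (2024), Bifulco et al. (2022), and Cao and Wang (2026). Our static lemmas are closer to the convex programs of Jain, Vazirani and Ye (2005) and Jain and Varadarajan (2006), which also exploit concavity in logarithmic prices. Static uniqueness is a tool here rather than our contribution. The idea that the terms of trade share out endowment shocks is familiar from Cole and Obstfeld (1991).

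The closest dynamic model is that of Alvarez (2017), who adds capital to the Eaton–Kortum model under balanced trade. Ravikumar, Santacreu and Sposi (2019) compute transitions in a model with a separate investment good and trade imbalances. Kleinman, Liu and Redding (2023) analyze the linearization of a model with migration. These last two models lie outside our assumptions. The closest global result that we know is due to Acemoglu and Ventura (2002), who prove stability with linear technologies, logarithmic utility and no trade costs. Dynamic two-good Heckscher–Ohlin models with free trade have a continuum of steady states (Bajona and Kehoe, 2010; Bond, Iwasa and Nishimura, 2011). We know of no earlier global convergence theorem for Ramsey economies linked by a general network of trade costs.

Classical turnpike theorems rely on Pareto optimality and on a discount rate that is small, absolutely or relative to curvature (Cass and Shell, 1976; Scheinkman, 1976; Bewley, 1982). Otherwise cycles and chaos are possible (Benhabib and Nishimura, 1979; Boldrin and Montrucchio, 1986). Our equilibria are generally not Pareto optimal, since countries cannot borrow from each other. Our Lyapunov function is in the spirit of the value-loss method of that literature. Adding up one inequality per subsystem is the method of dissipative systems of Willems (1972).

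Section 2 states the main theorem. Section 3 applies it and presents the counterexample. The appendix contains the proofs of both theorems.

## 2 Mathematical main result

There are $J$ countries. Country $j$ owns capital $K_j>0$ and a fixed amount of labor $L_j>0$. We index the $2J$ factors by $f$, and write $X=(K,L)$ for their quantities and $p=(p^K,p^L)\in\mathbb R^{2J}_{++}$ for their prices.

Technology and trade costs are summarized by the unit cost $P_j(p)$ of country $j$'s final good. Throughout, each $P_j:\mathbb R^{2J}_{++}\to\mathbb R_{++}$ is smooth, non-decreasing, concave and homogeneous of degree one. The cost share of factor $f$ in this good is $\pi_{fj}=\partial\ln P_j/\partial\ln p_f$. We write $\pi^K_{ij}$ and $\pi^L_{ij}$ for the shares of country $i$'s two factors, and put $\Pi_{ij}=\pi^K_{ij}+\pi^L_{ij}$. The columns of the matrix $\Pi$ sum to one.

A price vector $p$ is a *static equilibrium* for $X$ if
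$$X=\sum_j y_j\nabla P_j(p),\qquad y_j=r_jK_j+w_jL_j,\qquad r_j=\frac{p^K_j}{P_j(p)},\quad w_j=\frac{p^L_j}{P_j(p)}.\tag{1}$$
Thus factor markets clear, and each country spends its real income $y_j$ on its final good.

**Definition 2.1.**

(a) $P$ *connects all countries* if $\Pi(p)$ is irreducible for every $p$.

(b) $P$ *allows substitution* if each $\ln P_j$ is a concave function of $\ln p$.

(c) $P$ *uses both factors* if there is $\varepsilon>0$ such that $\min\{\pi^K_{ij},\pi^L_{ij}\}\ge\varepsilon\Pi_{ij}$ for all $i,j,p$.

(d) Country $i$ has *constant capital share* $\alpha_i\in(0,1)$ if each $P_j$ depends on $(p^K_i,p^L_i)$ only through $(p^K_i)^{\alpha_i}(p^L_i)^{1-\alpha_i}$.

**Remarks 2.2.**

(a) A CES aggregator allows substitution exactly when its elasticity is at least one. The property survives arbitrary nesting. It does not prescribe the sign of any cross-derivative.

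(b) Under properties (a)–(c), every $X$ has a static equilibrium, unique up to scale (Lemma A.2). Hence $r_j$, $w_j$ and $y_j$ are functions of the vector $K$.

The household of country $j$ has discount rate $\rho_j>0$ and constant relative risk aversion $\gamma_j>0$. It divides its income between consumption $C_j$ and investment, which is reversible. Capital depreciates at rate $\delta_j>0$. An *equilibrium path* is a $C^1$ function $(K,C):[0,\infty)\to\mathbb R^{2J}_{++}$ that satisfies each household's budget constraint, Euler equation and transversality condition:
$$\dot K_j=y_j(K)-\delta_jK_j-C_j,\qquad \gamma_j\frac{\dot C_j}{C_j}=r_j(K)-\rho_j-\delta_j,\qquad \lim_{t\to\infty}e^{-\rho_jt}C_j^{-\gamma_j}K_j=0.\tag{2}$$
Paths are not assumed to be bounded or to stay away from zero. A *steady state* is a constant equilibrium path. We consider two conditions on a country:

**(A)** $\gamma_j\le1$.

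**(B)** Country $j$ has constant capital share $\alpha_j$, and $1\le\gamma_j\le1/\alpha_j$.

Distances are measured with the function $h(x)=x-1-\ln x\ge0$.

**Main Theorem.** *Assume that $P$ has properties (a)–(c) of Definition 2.1. Then:*

*(i) Uniqueness: There is exactly one steady state $(K^*,C^*)$.*

*Assume in addition that every country satisfies (A) or (B). Then:*

*(ii) Existence and attractivity: An equilibrium path starts from every $K(0)\in\mathbb R^J_{++}$. Every equilibrium path converges exponentially fast to $(K^*,C^*)$.*

*(iii) Lyapunov stability and determinacy: If $K(0)$ is close enough to $K^*$, there is exactly one equilibrium path, and its largest distance from $(K^*,C^*)$ tends to zero as $K(0)\to K^*$. For almost every $K(0)$, the number of equilibrium paths is finite and odd.*

*(iv) Speed: Let $H(K)=\sum_jP_j^*K_j^*\,h(K_j/K_j^*)$. If every country satisfies (B), then along every equilibrium path*
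$$\int_t^\infty H(K(\tau))\,d\tau\le\frac{e^{-\nu t}}{\nu}H(K(0)),\qquad \nu=\tfrac12\min_j\alpha_j(1-\alpha_j)(\rho_j+\delta_j).$$

*Proof.* See Appendix D. ∎

## 3 Applications to trade models

### 3.1 Many sectors with input–output linkages

**Setup.** We take the general framework of Bifulco et al. (2022, Section 3.1), which follows Eaton and Kortum (2002) and Caliendo and Parro (2015) and has no tariffs. We let value added combine capital and labor. The unit cost of sector $s$ in country $i$, the sectoral price index and the price of the final good are
$$c_{is}=\big[(p_i^K)^{\alpha_{is}}(p_i^L)^{1-\alpha_{is}}\big]^{\phi_{is}}\prod_{s'}P_{is'}^{\phi_{is's}},\qquad P_{is}=\Big(\sum_jA_{js}(c_{js}\tau_{jis})^{-\theta_s}\Big)^{-1/\theta_s},\qquad P_i=\prod_sP_{is}^{\chi_{is}}.\tag{3}$$
Here $A_{js},\theta_s>0$ and $\alpha_{is}\in(0,1)$. The cost shares $\phi_{is}>0$ and $\phi_{is's}\ge0$ of each sector sum to one, as do the expenditure shares $\chi_{is}\ge0$ of each country.

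Iceberg costs $\tau_{ijs}$ are finite for $i=j$ and may be infinite otherwise. Draw an edge from $i$ to $j$ if $\tau_{ijs}<\infty$ for some $s$ with $\chi_{js}>0$. We assume that this graph is strongly connected. By Shephard's lemma, $\nabla P_j$ is the direct and indirect factor content of one unit of final good $j$. Market clearing and balanced trade therefore reduce to (1).

**Corollary 3.1.** *This model has exactly one steady state. Suppose that each country $i$ has $\gamma_i\le1$, or has $\alpha_{is}=\alpha_i$ for all $s$ and $\alpha_i\gamma_i\le1$. Then parts (ii) and (iii) of the Main Theorem hold.*

*Proof.* For fixed $p$, the first two equations in (3) define a contraction in $(\ln P_{is})$ for the maximum norm, with constant $1-\min\phi_{is}$. Its fixed point is smooth in $p$ by the implicit function theorem.

Start the iteration from $P_{is}=p^L_i$. Both aggregators in (3) are non-decreasing, homogeneous of degree one, concave, and concave when written in logarithms. These four properties pass to compositions and pointwise limits. This gives the standing assumptions and property (b).

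An edge from $i$ to $j$ implies $\Pi_{ij}>0$, which gives (a). Factor prices enter only through the bracketed terms in (3), and $P_j$ is non-decreasing in each of these. Hence (c) holds with $\varepsilon=\min_{i,s}\{\alpha_{is},1-\alpha_{is}\}$, and (d) holds for country $i$ if $\alpha_{is}=\alpha_i$ for all $s$. ∎

With logarithmic utility, then, capital intensities may vary freely across sectors and countries. The same proof covers CES aggregation of sectors or intermediates with elasticities of at least one. It also covers any counterfactual in which fundamentals become constant after a finite time, since the convergence statement applies from that date on.

### 3.2 One sector on a circle

**Setup.** Place $J$ identical countries on a circle. There is one sector, with capital share $\alpha$, trade elasticity $\theta$ and no intermediates. Goods travel in one direction at iceberg cost $\tau>1$ per step. Thus $\tau_{ij}=\tau^l$, where $l\in\{0,\dots,J-1\}$ and $l\equiv j-i\pmod J$. These costs are finite and obey the triangle inequality.

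We say that the circle economy is *unstable at $\bar\gamma$* if both of the following hold:

- For $\gamma=\bar\gamma$ and almost every $K(0)$, no equilibrium path converges to the steady state.
- For some $\gamma<\bar\gamma$, there is a non-constant periodic equilibrium path.

**Theorem 3.2.** *Fix $\theta>0$ and $\tau>1$. Put $a=\tau^{-\theta}$ and $\kappa=2a/(1+a+2\theta)$.*

*(a) For every $\bar\gamma>1$ there are $\alpha,\rho,\delta$ and $J$ for which the circle economy is unstable at $\bar\gamma$.*

*(b) For every $\alpha\in(0,1)$ and all $\rho,\delta>0$ with $\rho/(\rho+\delta)<\kappa$, there are $\bar\gamma$ and $J$ for which the circle economy is unstable at $\bar\gamma$.*

*Proof.* See Appendix E. ∎

By part (a), neither $\gamma\le1$ nor $\alpha\gamma\le1$ can be relaxed to a bound with a larger constant. We do not claim that $1/\alpha$ is the exact threshold for each fixed $\alpha$.

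**Previous literature.** The steady state of the circle economy is covered by Section 3.2 of Bifulco et al. (2022), so it attracts their iteration for every $\gamma$. Theorem 3.2 shows that this does not imply attractivity over time, even in a model without externalities or increasing returns.

## 4 Conclusion

Under balanced trade and the stated bounds on substitution and risk aversion, convergence to the steady state follows from equilibrium and need not be imposed. This holds for any number of countries and sectors and for all discount rates. We have not shown that the transition path is unique far from the steady state, only that all paths have the same limit. International borrowing, tariffs, migration and a separate investment good are not covered.

## Appendix

Appendix A treats static equilibria and the steady state. Appendix B bounds equilibrium paths, and Appendix C derives the one-country identity. Appendix D proves the Main Theorem, and Appendix E proves Theorem 3.2. Properties (a)–(c) of Definition 2.1 are assumed throughout. The letter $c$ denotes positive constants that may change from line to line.

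## A Static equilibria

### A.1 Comparing two equilibria

Let $q=(r,w)$ be the vector of real factor prices. If $p$ is a static equilibrium for $X$, then
$$\sum_jP_j(p')\,y_j\le p'\cdot X\qquad\text{for all }p'\in\mathbb R_{++}^{2J}.\tag{4}$$
Indeed, concavity and homogeneity give $P_j(p')\le p'\cdot\nabla P_j(p)$, and we multiply by $y_j$ and use (1). Market clearing and property (c) also give
$$r_jK_j\ge\varepsilon y_j,\qquad w_jL_j\ge\varepsilon y_j.\tag{5}$$
With a constant capital share, $r_jK_j=\alpha_jy_j$.

**Lemma A.1.** *Let $p^*$ and $p$ be static equilibria for $X^*$ and $X$. Write $\hat x=x/x^*$ for any variable $x$, and put $Y_f=p_f^*X_f^*$. Then:*

*(a) $\sum_fY_f\ln\hat q_f\ge0$.*

*(b) $\sum_fY_f\,h(\hat q_f\hat X_f)\le\sum_fY_f\,h(\hat X_f)$.*

*(c) $\max_f\ln\hat p_f-\min_f\ln\hat p_f\le c\max_f|\ln\hat q_f|$, where $c$ depends only on $p^*$.*

*Proof.* (a) Concavity in logarithms gives
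$$\ln\hat P_j\le\sum_f\pi^*_{fj}\ln\hat p_f.\tag{6}$$
Multiply by $P_j^*y_j^*$ and sum over $j$. On the left, $P_j^*y_j^*$ is the sum of $Y_f$ over the two factors of country $j$. On the right, $\sum_j\pi^*_{fj}P_j^*y_j^*=Y_f$ by (1). This proves (a).

(b) With $p'=p^*$, inequality (4) reads $\sum_fY_f\hat q_f\hat X_f\le\sum_fY_f\hat X_f$. Combine this with (a) and the identity $h(\hat q\hat X)-h(\hat X)=\hat q\hat X-\hat X-\ln\hat q$.

(c) Put $e=\max_f|\ln\hat q_f|$ and $u_j=\max_i\ln\hat P_i-\ln\hat P_j\ge0$. By (6), $\sum_i\Pi^*_{ij}u_i\le u_j+e$. Thus $u_i\le(u_j+e)/\Pi^*_{ij}$ whenever $\Pi^*_{ij}>0$. Some $u_j$ vanishes and $\Pi^*$ is irreducible, so $u_i\le ce$ for all $i$. Finally, each $\ln\hat p_f$ is within $e$ of some $\ln\hat P_j$. ∎

### A.2 Existence and uniqueness

Taking logarithms identifies the set of rays in $\mathbb R^n_{++}$ with a Euclidean space of dimension $n-1$.

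**Lemma A.2.** *Every $X$ has exactly one ray of static equilibria. For fixed $L$, the map $K\mapsto(r,w)$ is smooth and has an injective derivative. If $(r,w)(K^n)\to(r,w)(K^*)$, then $K^n\to K^*$.*

*Proof.* Fix $p$. If $p$ is a static equilibrium, the vector $I$ of nominal national incomes satisfies $\Pi(p)I=I$. By the Perron–Frobenius theorem, this determines a positive ray that depends smoothly on $p$. Hence $p$ is a static equilibrium for exactly one ray $\Xi(p)$ of endowments, given by $X_f=\sum_j\pi_{fj}I_j/p_f>0$. So $\Xi$ is a smooth map from rays to rays.

Lemma A.1(b) and (c) have three consequences.

- If $\hat X=1$, then $p$ is proportional to $p^*$. So $\Xi$ is injective.
- If $X$ stays in a compact set, so does the ray of $p$. So $\Xi$ is proper.
- As $\hat X\to1$, the distance between the rays of $p$ and $p^*$ is $O(|\ln\hat X|)$. So the derivative of $\Xi$ is invertible.

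The image of $\Xi$ is therefore open and closed, and $\Xi$ is a diffeomorphism. This gives existence, uniqueness and smoothness. By Lemma A.1(c), the ray of $p$ is within $O(|\ln\hat q|)$ of the ray of $p^*$. Since $\Xi$ is smooth and $L$ fixes the scale, $|\ln\hat K|=O(|\ln\hat q|)$ as $\hat q\to1$. The remaining claims follow. ∎

**Lemma A.3.** *There is exactly one steady state.*

*Proof.* A steady state requires $p^K_j=(\rho_j+\delta_j)P_j(p^K,p^L)$ for all $j$. For fixed $p^L$, the right side is a contraction in $\ln p^K$, because $\sum_i\pi^K_{ij}\le1-\varepsilon$. Its fixed point is continuous and homogeneous in $p^L$. Let $\Lambda(p^L)$ be the ray of labor endowments in the corresponding $\Xi(p)$.

Any two static equilibria obtained in this way have $\hat r=1$. The capital terms in Lemma A.1(b) then cancel, and the inequality holds with both sums restricted to labor. As above, $\Lambda$ is an injective and proper continuous map from rays to rays. By invariance of domain, it is bijective. So $L$ determines exactly one $K^*$, and $C_j^*=\rho_jK_j^*+w_j^*L_j>0$. ∎

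### A.3 Normalization

From now on, stars denote the steady state. For each country, omitting its index, put
$$v=P^*K^*,\qquad R=\rho+\delta,\qquad W=\frac{w^*L}{K^*},\qquad m=R+W,\qquad b=\rho+W=m-\delta.$$
**In the rest of the appendix, $K,C,r,w,y$ denote ratios to their steady-state values.** The differential equations in (2) become
$$\dot K=my-\delta K-bC,\qquad my=RrK+Ww,\qquad\gamma\dot C/C=R(r-1).\tag{7}$$

Where (A) or (B) is assumed, we say that a country is of *type B* if it satisfies (B), and of *type A* otherwise. For type B, $R=\alpha m$ and $y=w=rK$. Define
$$\sigma=\begin{cases}R\,h(K)-R\,h(rK)-W\,h(w)&\text{for type A},\\ m\,h(K^\alpha)-m\,h(y)&\text{for type B}.\end{cases}$$

**Lemma A.4.** *For every vector $K$, we have $\sum_jv_j\sigma_j\ge0$.*

*Proof.* Obtain $p'$ from $p^*$ by multiplying the rental rate of each type B country by $K^{\alpha-1}$ and its wage by $K^\alpha$. Then $P_j(p')=P_j^*$ for all $j$, and (4) becomes
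$$\sum_{A}v\,(RK+W-my)+\sum_Bv\,m\,(K^\alpha-y)\ge0,$$
where the sums run over the countries of each type. Add Lemma A.1(a), which now reads
$$\sum_jv_j(R_j\ln r_j+W_j\ln w_j)\ge0.\tag{8}$$
For type B, the bracket in (8) equals $m(\ln y-\alpha\ln K)$. The total is $\sum_jv_j\sigma_j$. ∎

## B Bounds on equilibrium paths

The following lemma holds for all values of $\gamma_j$.

**Lemma B.1.** *(a) For each compact set $\mathcal K\subset\mathbb R^J_{++}$ there is $c$ such that every equilibrium path with $K(0)\in\mathcal K$ satisfies, at all times,*
$$K_j,\ y_j,\ C_j,\ |\dot K_j|\le c,\qquad K_j\ge c^{-1}C_j^{1+\gamma_j/\varepsilon}.$$

*(b) Along each equilibrium path, $\ln K_j$, $\ln C_j$, $\ln r_j$ and $\ln w_j$ are $O(\sqrt t)$ as $t\to\infty$.*

*Proof.* (a) Put $n=1+\max_jK_j$, and apply (4) to the vector $p'$ obtained from $p^*$ by dividing all rental rates by $n$. The right side is bounded, and $P_j(p')\ge n^{\varepsilon-1}P_j^*$. Hence $y_j\le cn^{1-\varepsilon}$. Since $\delta_j>0$, the largest capital stock falls whenever it exceeds a certain constant. So $K$ and $y$ are bounded.

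Fix a country. For $\tau\in[t,t+1]$, the Euler equation gives $C(\tau)\ge e^{-R/\gamma}C(t)$. Also $b\int_t^{t+1}C\le K(t)+m\int_t^{t+1}y$. So $C$ and $\dot K$ are bounded.

By (5), $\dot K\le(Rr/\varepsilon)K-bC$. Therefore
$$K(t)\ge b\int_t^{t+1}C(\tau)\exp\Big(-\frac1\varepsilon\int_t^\tau Rr\Big)d\tau,\qquad\text{where}\quad\int_t^\tau Rr=R(\tau-t)+\gamma\ln\frac{C(\tau)}{C(t)}.$$
The two bounds on $C(\tau)$ now give the lower bound on $K(t)$.

(b) The last identity gives $\int_0^Tr_j\le c(T+1)$. By (5), $w_j\le cr_jK_j$. Inserting this in (8) yields $-\sum_jv_jW_j\ln K_j\le c+\sum_jv_jm_jr_j$. Since $K$ is bounded above,
$$\int_0^T|\ln K_j|\,dt\le c(T+1).\tag{9}$$

Fix a country and put $f=\max\{\ln K,\ln C\}$. By (7), $\dot f\ge-c_1$ almost everywhere, with $c_1=\max\{m,R/\gamma\}$. Suppose that $f(t)=-n$ with $n\ge2|f(0)|$. Then $t\ge n/(2c_1)$, and $\ln K\le f\le-n/2$ on the interval $[t-n/(2c_1),t]$. By (9), $n^2\le c(t+1)$. Hence $f=O(\sqrt t)$.

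Next put $U=\gamma\ln C-\ln K$. By (7),
$$\dot U=-\rho-Ww/K+bC/K\le-\rho+bC/K.\tag{10}$$
At times $t\ge1$ with $C/K\ge\rho/(2b)$, we have $\ln C\ge f-c$. So $U\ge-c_2\sqrt t$ at these times, for some constant $c_2$. Consequently, whenever $U<-c_2\sqrt t$, we have $C/K<\rho/(2b)<1$ and $\dot U\le-\rho/2$.

Suppose this happens at a time $t_0\ge1$ with $c_2/\sqrt{t_0}<\rho$. Then it persists forever. So $U\le c-\rho t/2$ and $\ln K=f=O(\sqrt t)$. Since $\gamma\ln(C/K)=U+(1-\gamma)\ln K$, the ratio $C/K$ is integrable. By (10), $U+\rho t$ is bounded above. This contradicts the transversality condition, which says that $U+\rho t\to\infty$.

Thus $U\ge-c_2\sqrt t$ for large $t$. At each time, either $\ln C=f$ or $\gamma\ln C=U+f$. Since $C$ is bounded above, $\ln C=O(\sqrt t)$. Part (a) gives the same for $\ln K$, and Lemma A.1(b) then gives it for $\ln r$ and $\ln w$. ∎

## C An identity for a single country

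We first record an elementary inequality.

**Lemma C.1.** *Let $0<\alpha<1$ and $\alpha^2\le\beta<1$. For $K>0$ put $E=\beta+(1-\beta)K$ and*
$$g(K)=\beta(K-1)+\ln(E/K)-h(K^\alpha).$$
*Then $g(K)\ge\frac12\alpha^2(1-\alpha)h(K)$.*

*Proof.* Since $\partial g/\partial\beta=(1-\beta)(K-1)^2/E\ge0$, we may take $\beta=\alpha^2$. Then $g(1)=0$, and for $K\ne1$,
$$\frac{g'(K)}{h'(K)}=\alpha^2\Big[1+\frac{1-\alpha^2}E-Q\Big],\qquad Q=\frac{K^\alpha-1}{\alpha(K-1)}.$$
It suffices to show that the bracket is at least $(1-\alpha)/2$.

Let $K<1$ and put $E_1=\alpha+(1-\alpha)K\ge E$. The inequality between geometric and harmonic means gives $K^\alpha\ge K/E_1$, so $Q\le1/E_1$. The bracket is then at least $1-\alpha^2/E_1\ge1-\alpha$.

Let $K>1$. Then $Q$ is the average of the convex function $\xi^{\alpha-1}$ over $[1,K]$, so
$$Q\le\frac{1+K^{\alpha-1}}2\le\frac{1+\alpha}2+\frac{1-\alpha}{2K}.$$
Since $E\le K$, the bracket is at least $(1-\alpha)/2$. ∎

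**Proposition C.2.** *Consider a country of type A or B. Along every equilibrium path there are functions $\Psi(t)\ge0$ and $D(t)\ge0$ such that*
$$\frac d{dt}\big[h(K)-\Psi\big]=-\sigma-D.\tag{11}$$
*They have the following properties, of which (b)–(d) hold uniformly over all equilibrium paths and times.*

*(a) $\Psi=O(\sqrt t)$.*

*(b) If $D\to0$, then $r\to1$ and $w\to1$. If also $K\to1$, then $\Psi\to0$.*

*(c) If $\ln K$ and $\Psi$ are bounded, so is $\ln C$. Near $(K,\Psi)=(1,0)$, we have $|\ln C|\le c(|\ln K|+\sqrt\Psi)$.*

*(d) For type B, $D\ge\frac12\alpha(1-\alpha)R\,h(K)$.*

*Proof for type A.* Define
$$M(t)=\rho\int_t^\infty e^{-\rho(\tau-t)}C^{1-\gamma}\,d\tau,\qquad N(t)=\rho\int_t^\infty e^{-\rho(\tau-t)}C^{-\gamma}w\,d\tau.$$
By Lemma B.1(b), both integrals converge and have logarithms of order $O(\sqrt t)$. Put $G=C^\gamma N$, which is human wealth relative to the steady state. Equation (7) gives
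$$\frac d{dt}(KC^{-\gamma})=\rho KC^{-\gamma}+C^{-\gamma}(Ww-bC).$$
Integrating forward with the transversality condition yields the lifetime budget constraint
$$bMC^\gamma=\rho K+WG.\tag{12}$$

Put $n=G/K$ and, if $\gamma<1$, put $Z=M^{1/(1-\gamma)}$. Define
$$\Psi=\frac b\rho\ln\frac{\rho+Wn}b-\frac W\rho\ln n+\frac b\rho(1-\gamma)h(Z),$$
$$D=R\,h(r)+W\,h(G)+W\,h(w/G)+D_0,\qquad D_0=b\,(Z^\gamma-C^\gamma)(Z^{1-\gamma}-C^{1-\gamma}).$$
If $\gamma=1$, then $M=1$. In that case we set $Z=1$, so that $D_0=0$ and all formulas remain valid. Since $\gamma\le1$, we have $D_0\ge0$. The first two terms of $\Psi$ form a strictly convex function of $\ln n$. It has a non-degenerate minimum of zero at $n=1$ and tends to infinity at both ends.

By (12) and $b=\rho+W$,
$$h(K)-\Psi=K-\gamma\ln C+\frac W\rho\ln N-\frac b\rho(1-\gamma)Z+\text{const}.$$
We have $\dot N/N=\rho(1-w/G)$. By (12) again,
$$\frac b\rho(1-\gamma)\dot Z=bZ^\gamma(M-C^{1-\gamma})=D_0+\rho K+WG-bC.$$
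Together with (7), this gives
$$\frac d{dt}\big[h(K)-\Psi\big]=R(r-1)(K-1)+W\Big(w+1-\frac wG-G\Big)-D_0.$$
Now $(r-1)(K-1)=h(rK)-h(r)-h(K)$ and $w+1-w/G-G=h(w)-h(G)-h(w/G)$. This proves (11).

Since $C$ is bounded above, so is $Z$, and (a) follows. If $D\to0$, then $r,G,w\to1$. If also $K\to1$, then $n\to1$, and $Z^{1-\gamma}C^\gamma\to1$ by (12). For $\gamma<1$, write
$$D_0=bZ^{1-\gamma}C^\gamma\big((Z/C)^\gamma-1\big)\big(1-(Z/C)^{\gamma-1}\big).$$
Then $D_0\to0$ forces $Z/C\to1$, and so $Z\to1$. This proves (b). Part (c) follows from $bC^\gamma=K(\rho+Wn)Z^{\gamma-1}$.

*Proof for type B.* Put $\beta=\alpha/\gamma\in[\alpha^2,\alpha]$ and $x=C/K$. Define the increasing affine function $z=z(x)$ by
$$\delta+bx=m\big(\beta+(1-\beta)z\big).$$
Then $z(1)=1$, and (7) gives
$$\frac{\dot K}K=m\big(r-\beta-(1-\beta)z\big),\qquad\frac{\dot x}x=m(1-\beta)(z-r),\qquad\frac d{dt}\ln\frac C{K^\beta}=m\beta(1-\beta)(z-1).\tag{13}$$
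If $z\le0$ at some time, the second equation keeps $z\le0$ forever. The third then contradicts Lemma B.1(b). So $x$ stays in the interval $\{x>0:z(x)>0\}$.

With $E$ and $g$ as in Lemma C.1, define
$$\Psi=\frac1{1-\beta}\int_1^x\Big(1-\frac1{z(\xi)}\Big)\frac{d\xi}\xi,\qquad D=m\big[h(Ez)+h(r/z)+g(K)\big].$$
As a function of $x$, $\Psi$ has a non-degenerate minimum of zero at $1$ and tends to infinity at both ends of the interval. This gives (c). Lemma C.1 gives $D\ge0$ and (d). If $D\to0$, then successively $K$, $z$, $r$ and $w=rK$ tend to $1$. This gives (b).

By (13), $\dot\Psi=m(1-1/z)(z-r)$. Hence
$$\frac1m\frac d{dt}\big[h(K)-\Psi\big]=y-Ez-\frac rz-\beta(K-1)+1=h(y)-h(Ez)-h(r/z)-\beta(K-1)-\ln\frac EK,$$
where the second equality uses $y=rK$. This is (11).

It remains to prove (a). Fix $x_0<1$ in the interval. Where $x\ge x_0$, we have $\Psi\le c(1+|\ln x|)=O(\sqrt t)$. Suppose $x(t)<x_0$, and let $[t,t+\ell)$ be the longest interval on which $x<x_0$. On it, $\ln(C/K^\beta)$ falls at a rate bounded away from zero. By Lemma B.1(b), $\ell$ is finite and $\ell\le c\sqrt{t+\ell}$ for large $t$, so $\ell=O(\sqrt t)$. On the same interval $0<z<1$, so
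$$\dot\Psi=m(z-1)+mr(1/z-1)\ge-m.$$
At time $t$, therefore, $\Psi$ exceeds its value at $x_0$ by at most $m\ell$. ∎

## D Proof of the main theorem

Part (i) is Lemma A.3. From now on, every country is of type A or B.

**Lemma D.1.** *The linearization of (7) at the steady state has $J$ eigenvalues with negative real part and $J$ with positive real part.*

*Proof.* Let tildes denote deviations. The linearized system is
$$\dot{\tilde K}=\rho\tilde K+R\tilde r+W\tilde w-b\tilde C,\qquad\gamma\dot{\tilde C}=R\tilde r,\tag{14}$$
with $(\tilde r,\tilde w)=T_1\tilde K$. The matrix $T_1$ is injective by Lemma A.2. Expanding Lemma A.4 to second order gives $\sum_jv_j\Theta_j\le0$, where
$$\Theta=R|\tilde r+\tilde K|^2+W|\tilde w|^2-\begin{cases}R|\tilde K|^2&\text{for type A},\\ m\alpha^2|\tilde K|^2&\text{for type B}.\end{cases}$$
The inequality extends to complex vectors by adding real and imaginary parts.

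Define $T_0$ country by country by $\tilde w=\tilde r+\tilde K=(R/m)\tilde K$, as in autarky. Then each $\Theta_j\le0$. The sum $\sum_jv_j\Theta_j$ is strictly convex in $(\tilde r,\tilde w)$. It is therefore non-positive for every $T_s=sT_1+(1-s)T_0$ with $s\in[0,1]$. For type B, the relation $\tilde w=\tilde r+\tilde K$ holds for every $s$.

Suppose that (14), with $T_s$ in place of $T_1$, has an eigenvector with eigenvalue $i\omega$, where $\omega\in\mathbb R$.

For type A, we have $R\tilde r=i\omega\gamma\tilde C$ and $(i\omega-\rho)\tilde K=(i\omega\gamma-b)\tilde C+W\tilde w$. Put $e=R|\tilde r|/\sqrt{\omega^2+\rho^2}$. These equations give
$$R\operatorname{Re}(\tilde K\bar{\tilde r})\ge(b/\gamma-\rho)e^2-We|\tilde w|\ge W(e^2-e|\tilde w|)\ge-\tfrac14W|\tilde w|^2.$$
Hence $\Theta\ge R|\tilde r|^2+\frac12W|\tilde w|^2$.

For type B, put $B=bR/\gamma$. For any eigenvalue $\lambda$, eliminating $\tilde C$ gives
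$$(\lambda^2+\delta\lambda-B)\tilde K=(m\lambda-B)\tilde w.\tag{15}$$
Since $B\ge\alpha bR=R(R-\alpha\delta)\ge R\rho$, we have $2B+\delta^2\ge R^2=\alpha^2m^2$. Thus
$$(\omega^2+B)^2+\delta^2\omega^2>\alpha^2(m^2\omega^2+B^2).$$
Taking moduli in (15) shows that $\Theta=m(|\tilde w|^2-\alpha^2|\tilde K|^2)>0$ unless $\tilde w=\tilde K=0$.

It follows that every $\Theta_j$ vanishes and $T_s\tilde K=0$. If $0<s<1$, strict convexity forces $T_0\tilde K=T_1\tilde K$, so both vanish. Since $T_0$ and $T_1$ are injective, $\tilde K=0$ for every $s$. Then $\tilde C=0$ by (14), a contradiction.

So no eigenvalue meets the imaginary axis as $s$ varies. At $s=0$, the system splits into $J$ blocks with characteristic polynomials $\lambda^2-\rho\lambda-bRW/(\gamma m)$. Each has one root of each sign. ∎

**Step 1: Attractivity and speed.** Along an equilibrium path, put
$$V=H(K)-\sum_jv_j\Psi_j,\qquad\mathcal D=\sum_jv_jD_j.$$
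Lemma A.4 and (11) give $\dot V\le-\mathcal D$.

By Proposition C.2(b) and Lemma A.2, $\mathcal D\to0$ implies $K\to\mathbf 1$ and $V\to0$. In particular, for each $\eta>0$ there is $d(\eta)>0$ such that, on every equilibrium path,
$$|K-\mathbf 1|\ge\eta\quad\Longrightarrow\quad\mathcal D\ge d(\eta).\tag{16}$$

By Proposition C.2(a), $\int_0^T\mathcal D\le V(0)+\sum_jv_j\Psi_j(T)=O(\sqrt T)$. So there are times $t_n\to\infty$ with $\mathcal D(t_n)\to0$, and hence $V(t_n)\to0$. Since $V$ is non-increasing, it tends to zero. We conclude that, for all $t$,
$$\int_t^\infty\mathcal D\le V(t)\le H(K(t)),\qquad\sum_jv_j\Psi_j(t)\le H(K(t)).\tag{17}$$
As $\dot K$ is bounded, (16) and (17) imply $K\to\mathbf 1$. Then every $\Psi_j\to0$, and $C\to\mathbf 1$ by Proposition C.2(c).

If all countries are of type B, then $\mathcal D\ge\nu H\ge\nu V$. So $V(t)\le e^{-\nu t}H(K(0))$, and (17) gives part (iv).

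**Step 2: Lyapunov stability.** Let $|K(0)-\mathbf 1|<\eta$ with $\eta$ small, so that $|\dot K|\le c$ uniformly. If $|K(t)-\mathbf 1|$ ever reaches $2\eta$, the path spends at least $\eta/c$ units of time where $\mathcal D\ge d(\eta)$. By (17), this requires $H(K(0))\ge\eta\,d(\eta)/c$.

Hence $\sup_t|K(t)-\mathbf 1|\to0$ as $K(0)\to\mathbf 1$, uniformly over equilibrium paths. By (17) and Proposition C.2(c), the same holds for $C$.

**Step 3: Uniqueness near the steady state.** By Lemma D.1 and the stable manifold theorem, the points whose forward orbits stay in a small neighborhood of the steady state form a smooth $J$-dimensional manifold $\mathcal M_{\rm loc}$. These orbits converge exponentially fast. They satisfy the transversality condition, so they are equilibrium paths. By Step 1, every equilibrium path eventually lies in $\mathcal M_{\rm loc}$, so it too converges exponentially fast.

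By (17) and Proposition C.2(c), $|\ln C|\le c|\ln K|$ on $\mathcal M_{\rm loc}$ near the steady state. The tangent space there thus contains no non-zero vector with $\tilde K=0$. So $\mathcal M_{\rm loc}$ is locally the graph of a smooth function of $K$. By Step 2, there is a closed ball $\mathcal U$ around $\mathbf 1$ such that every equilibrium path with $K(0)\in\mathcal U$ starts on this graph. Exactly one equilibrium path therefore starts from each point of $\mathcal U$.

**Step 4: Existence.** By Step 1, the initial points of equilibrium paths form the global stable manifold $\mathcal M$. This is an injectively immersed smooth $J$-dimensional manifold without boundary. We show that the projection $\mathcal M\to\mathbb R^J_{++}$, $(K,C)\mapsto K$, is proper.

Take a sequence of equilibrium paths whose initial capital stocks lie in a compact set. By (17) and Proposition C.2(c), their initial values of $\ln C$ are bounded. By (16) and (17), there is $T$ such that the $n$-th path has $K(t_n)\in\mathcal U$ at some time $t_n\le T$. On $[0,T]$ we have $C_j(t)\ge C_j(0)e^{-R_jT/\gamma_j}$. Lemma B.1(a) therefore confines all these paths to one compact subset of $\mathbb R^{2J}_{++}$ during $[0,T]$.

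Pass to a subsequence along which $t_n\to t$ and the states at time $t_n$ converge to a point of the graph over $\mathcal U$. By this confinement and the continuity of the flow, the backward orbit of that point exists for time $t$. The initial points converge to its endpoint in the topology of $\mathcal M$. So the projection is proper.

Consider any proper smooth map between boundaryless manifolds of equal dimension, with connected target. Each regular value has finitely many preimages, and the parity of their number does not depend on the value (Smale, 1965). By Step 3, interior points of $\mathcal U$ are regular values with exactly one preimage. So every regular value has an odd number of preimages. A point without preimages would be a regular value, so the projection is onto. By Sard's theorem, almost every $K(0)$ is a regular value. This completes parts (ii) and (iii). ∎

## E Proof of Theorem 3.2

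**The linearization.** The unique steady state is symmetric and does not depend on $\gamma$. The matrix of trade shares there is circulant. Its eigenvalues are $\xi=(1-a)/(1-ae^{i\varphi})$, where $\varphi=2\pi l/J$ and $l=0,\dots,J-1$. The linearization therefore splits into $J$ Fourier modes.

On one mode, let $d$ be the deviation of the unit cost $(p^K)^\alpha(p^L)^{1-\alpha}$. The price index deviates by $\xi d$, and nominal income by $d+\alpha\tilde K$. Market clearing and the definition of real income give
$$(1-\bar\xi)(d+\alpha\tilde K)=-\theta(1-|\xi|^2)d,\qquad\tilde w=\tilde y=\alpha\tilde K+(1-\xi)d.$$
Hence $\tilde w=\alpha\mu\tilde K$, where $\mu=1$ for $\varphi=0$, and otherwise
$$\frac1{1-\mu}=\frac1{1-\xi}+\theta\frac{1-|\xi|^2}{|1-\xi|^2}=\frac1\kappa+i\,\frac{1-a}{2a}\cot\frac\varphi2.$$
Put $u=1-\operatorname{Re}\mu$. The numbers $\mu$ are distinct and lie on the circle $(\operatorname{Im}\mu)^2=u(\kappa-u)$. They become dense in this circle as $J\to\infty$. By (15), the two eigenvalues of a mode solve
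$$\lambda^2-(R\mu-\delta)\lambda-B(1-\alpha\mu)=0,\qquad\alpha B=R(R-\alpha\delta)/\gamma.\tag{18}$$

**Location of the roots.** Write the roots as $x_1+iy_1$ and $x_2+iy_2$. Then
$$x_1+x_2=\rho-Ru,\qquad y_1+y_2=R\operatorname{Im}\mu,$$
$$x_1x_2-y_1y_2=-B(1-\alpha+\alpha u),\qquad x_1y_2+x_2y_1=\alpha B\operatorname{Im}\mu.$$
By the third equation, neither root is zero. Suppose that $x_1,x_2\le0$. The third equation then gives $y_1y_2>0$, and the second and fourth give incompatible signs for $\operatorname{Im}\mu$. So each mode has at most one root in the closed left half-plane.

The four equations also give
$$x_1x_2\big[(x_1+x_2)^2+(y_1-y_2)^2\big]=B\,\Delta,\tag{19}$$
where
$$\Delta=\alpha Ru(\kappa-u)\Big(\rho-Ru-\frac{R-\alpha\delta}\gamma\Big)-(\rho-Ru)^2(1-\alpha+\alpha u).$$
If $\Delta>0$, both roots therefore have positive real part.

**Choice of parameters.** For part (a), choose $\rho,\delta$ with $\rho/R<\kappa(1-1/\bar\gamma)$. At $\alpha=1$ and $\gamma=\bar\gamma$,
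$$\lim_{u\downarrow0}\Delta/u=\rho\big(R\kappa(1-1/\bar\gamma)-\rho\big)>0.$$
So $\Delta>0$ for some $u\in(0,\kappa)$ and some $\alpha<1$.

For part (b), take $u$ slightly below $\rho/R<\kappa$. As $\gamma\to\infty$, $\Delta$ tends to
$$(\rho-Ru)\big[\alpha Ru(\kappa-u)-(\rho-Ru)(1-\alpha+\alpha u)\big]>0.$$
So $\Delta>0$ for some finite $\bar\gamma$.

In both cases, for large $J$ some mode has $\Delta>0$ at $\gamma=\bar\gamma$.

**Failure of convergence.** At $\bar\gamma$, fewer than $J$ eigenvalues lie in the closed left half-plane. Every convergent orbit eventually lies in a local center-stable manifold (Shub, 1987, Theorem III.7, applied to the time-one map). The initial points of such orbits thus lie in countably many $C^1$ manifolds of dimension less than $J$. The projection of these manifolds onto the $K$ coordinates has measure zero.

**Periodic paths.** For $0<u<\kappa$, the function $\Delta$ has a positive derivative in $\gamma$ and is negative for small $\gamma$. So for the mode just found, $\Delta$ vanishes at some $\gamma_0<\bar\gamma$. By (19), the linearization has purely imaginary eigenvalues at $\gamma_0$. Let $\pm i\omega$ be the pair with the largest $\omega>0$.

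These eigenvalues are simple. Indeed, an imaginary $\lambda$ determines $\mu$ through (18), and the other root of that mode has positive real part. That mode has $\operatorname{Im}\mu\ne0$, since real $\mu$ gives real roots. So $\partial\Delta/\partial\gamma>0$ for it, and by (19) the pair crosses the imaginary axis with non-zero speed. No other eigenvalue lies in $i\omega\mathbb Z$, because $\omega$ is maximal and zero is not an eigenvalue.

These are the hypotheses of the Hopf bifurcation theorem (Crandall and Rabinowitz, 1977). It yields non-constant periodic solutions of (7) for parameter values arbitrarily close to $\gamma_0$, and hence for some $\gamma<\bar\gamma$. Periodic solutions satisfy the transversality condition, so they are equilibrium paths. ∎
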